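\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\noindent{\em Proof:} }{\hfill$\Box$\medskip}
\newcommand{\E}{{\bf E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cG}{{\cal G}}

\begin{document}

\title{The Unavoidable Variance Inflation in Estimating\\
the Smoothed Log-Spectrum of a Finite Gaussian Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithm of the covariance matrix of $N$ stationary Gaussian observations
defines a finite-record log-spectrum, whose integral is the log-determinant per
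sample. We consider its average against a fixed smooth kernel when the
log-spectral density lies in a H\"older ball of exponent $\alpha\in(0,1]$. The
minimax mean square error is of order $1/N$ for every $\alpha$. Its constant is
a step function which jumps at $\alpha=1/4,1/6,1/8,\ldots$, and we determine it
at all other exponents. Above $1/4$ it is the Cram\'er--Rao value. After the
first jump it is inflated by $1.6895\ldots$, which exceeds the factor $\pi^2/6$
of the log-periodogram. As $\alpha\to0$, the inflation grows faster than every
power of $1/\alpha$.
\end{abstract}

\section{INTRODUCTION}

Let $x_1,\ldots,x_N$ be a record from a real, zero-mean, stationary Gaussian
time series with spectral density $S(f)$ and log-spectrum $\theta=\ln S$.
Averaging the logarithms of the periodogram ordinates estimates an average of
$\theta$, but with $\pi^2/6$ times the Cram\'er--Rao variance \cite{DJ}. The
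usual remedy is to average before taking logarithms, either over neighboring
ordinates \cite{HN} or over tapers \cite{Thomson,Walden}. Riedel and Sidorenko
\cite{RS} kernel smooth the logarithm of a multi-taper estimate. Their aim is to
keep the robustness of the log-periodogram and to lose its extra variance. For
twice differentiable spectra, and under a formal covariance approximation, their
inflation factor tends to one as the number of tapers grows.

We ask how far {\em any} estimator can meet this aim when the spectrum is rough.
The law of the record depends on $S$ only through its $N\times N$ covariance
matrix, so we define the log-spectrum of the record from the logarithm of that
matrix. We estimate its average against a fixed smooth kernel. For the constant
kernel, this amounts to estimating the entropy of the record.

When $\theta$ lies in a H\"older ball of exponent $\alpha$, we prove that the
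smallest attainable inflation of the worst-case mean square error is $1$ for
$\alpha>1/4$, and is
\[
1+c_2+\cdots+c_m\qquad\mbox{for}\qquad \frac1{2m+2}<\alpha<\frac1{2m},\quad m\ge2 .
\]
The $c_k$ are universal constants given by a variational formula. The steps have
a simple origin. A ripple $g$ on the frequency scale $1/N$ can have amplitude
$N^{-\alpha}$. The $k$th term of $\ln(1+g)$ must be estimated once
$N^{-k\alpha}$ exceeds $N^{-1/2}$, and this adds $c_k$ to the variance however
small the ripple is. We also show that $\sum c_k$ diverges, contrary to what the
approximation by independent periodogram ordinates suggests.

Section \ref{DEF} defines the problem and states the main theorem. Section
\ref{LOW} proves the lower bound. Sections \ref{POLY} and \ref{OPT} construct
optimal estimates for nearly white spectra from powers of tapered periodograms.
Section \ref{PRE} reduces the general case to that one. Section \ref{COMP}
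evaluates the constants. Earlier work and limitations are discussed in Section
\ref{REM}, and Section \ref{SUM} is a summary. The appendix treats the growth of
$c_k$.

\section{THE FINITE-RECORD LOG-SPECTRUM}\label{DEF}

Functions of frequency have period one, $\int df$ is over
$[-\frac12,\frac12]$, and $|f|$ is the distance to the nearest integer. Put
$e_f=(e^{2\pi inf})_{n=1}^N$ and $g_h=\int g(f)e^{2\pi ihf}df$, and let
\[
T(g)=T_N(g)=\int g(f)\,e_fe_f^*\,df=[g_{n-n'}] .
\]
The record has covariance $T(S)$. Fix a real, even, periodic kernel
$\kappa\in C^2$ with $\|\kappa\|^2=\int\kappa^2>0$. We define
\begin{equation}\label{target}
\theta_N(f)=\frac1N e_f^*\ln[T(S)]e_f,\qquad
\Lambda_N(S)=\int\kappa\,\theta_N\,df=\frac1N\tr\{T(\kappa)\ln T(S)\}.
\end{equation}
Spectra formed from nonlinear functions of the covariance matrix go back to
Pisarenko \cite{Pis}. For $\kappa\equiv1$, we have
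$\Lambda_N=N^{-1}\ln\det T(S)$.

Let $[\theta]_\alpha$ be the H\"older seminorm, and let $\Theta(\alpha,L)$ be the
set of even $\theta$ with $\|\theta\|_\infty+[\theta]_\alpha\le L$. The minimax
error over all estimators is
\[
R_N(\alpha,L)=\inf_{\hat\Lambda}\ \sup_{\theta\in\Theta(\alpha,L)}
\E\big[|\hat\Lambda-\Lambda_N(e^\theta)|^2\big].
\]

To define the constants, let $H_k=\{\bh\in\mathbb R^k:\sum h_i=0\}$, with measure
$d\bh=dh_2\cdots dh_k$. (Thus $H_1$ is a point of mass one.) Let
\[
D_k=\{(\bt,\bs)\in[0,1]^{2k}:\ \bh=\bt-\bs\in H_k\},
\]
with measure $d\bs\,d\bh$ and $L^2$ norm $\|\cdot\|_D$. A {\em test function} is a
real, continuous, even function $u$ on $H_k$ which is symmetric in its
arguments. With $\sigma$ running over the permutations of the coordinates, set
\[
u^\sharp(\bt,\bs)=\frac1{k!}\sum_\sigma u(\bt-\sigma\bs),\qquad
J_k(u)=\int_{[0,1]^k}u(t_1-t_2,t_2-t_3,\ldots,t_k-t_1)\,d\bt,
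\]
\begin{equation}\label{ck}
c_k=\frac1{k^2}\sup\{J_k(u)^2:\ \|u^\sharp\|_D\le1\},\qquad V_m=c_1+\cdots+c_m .
\end{equation}
Clearly $c_1=1$, and the choice of a constant $u$ shows that $c_k>0$.

\begin{thm}\label{main}
Every $c_k$ is finite. Let $0<\alpha\le1$, $L>0$ and
$m=\max(1,\lfloor1/(2\alpha)\rfloor)$. If
$\alpha\notin\{\frac14,\frac16,\frac18,\ldots\}$, then
\begin{equation}\label{limit}
\lim_{N\to\infty}N R_N(\alpha,L)=2\|\kappa\|^2\,V_m .
\end{equation}
If $\alpha=1/(2m)$ with $m\ge2$, every limit point of $NR_N$ lies between
$2\|\kappa\|^2V_{m-1}$ and $2\|\kappa\|^2V_m$.
\end{thm}

This follows from Theorems \ref{lower}, \ref{white} and \ref{upper}. Throughout,
$C$ and the implied constants are independent of $N$ and uniform over the spectra
under consideration. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$
are the operator, trace and Hilbert--Schmidt norms. We write
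$|\psi|_*=\sum|h||\psi_h|$, so that $|\psi|_*\le C\|\psi''\|_\infty$, and $F_n$
is the Fej\'er kernel of degree $n-1$.

\begin{lem}\label{basic}
Let $\ln S$ and $\psi$ be bounded by a fixed constant.

(a) $\|T(\psi g)-T(\psi)T(g)\|_1\le|\psi|_*\|g\|_\infty$.

(b) $\frac d{dt}\Lambda_N(Se^{t\psi})=\int\kappa\psi+O(|\psi|_*/N)$ for $|t|\le1$.

(c) $\Lambda_N(S)-\Lambda_{N-\ell}(S)=O(\ell/N)$ for $\ell<N$.

(d) $\Lambda_N(e^\theta)-\int\kappa\theta=O(N^{-2\alpha})$ on $\Theta(\alpha,L)$
when $\alpha<1/2$.
\end{lem}

\begin{pf}
(a) For $\psi=e^{-2\pi ihf}$, the difference has rank at most $|h|$ and norm at
most $\|g\|_\infty$. Now sum over $h$.

(b) Let $X=T(Se^{t\psi})$ and $R=(X+\lambda)^{-1}$. Then $N$ times the derivative is
$\int_0^\infty\tr\{T(\kappa)R\,T(\psi Se^{t\psi})R\}d\lambda$. By (a) and its
adjoint, we may replace $T(\psi Se^{t\psi})$ by $T(\psi)X$ and commute $R$ with
$T(\psi)$, with total error $O(|\psi|_*)$. Since $\int XR^2d\lambda=I$, this
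leaves $\tr\{T(\kappa)T(\psi)\}=N\int\kappa\psi+O(|\psi|_*)$.

(c) The matrices $T_N(S)$ and $T_{N-\ell}(S)\oplus I_\ell$ differ by $O(\ell)$ in
trace norm. By the resolvent formula, so do their logarithms.

(d) The logarithm is operator concave, so $\ln T(S)-T(\theta)\ge0$
\cite{Bhatia}. In view of (a), it suffices to bound the trace of this matrix.
Jensen's inequality gives $\theta_N\le\ln(F_N*S)$. The trace divided by $N$ is
therefore at most
\[
\int\frac{F_N*S-S}{S}\,df=\frac12\iint F_N(f-f')\,
\frac{[S(f)-S(f')]^2}{S(f)S(f')}\,df\,df'=O(N^{-2\alpha}).
\]
\end{pf}

\section{LEAST FAVORABLE SPECTRA}\label{LOW}

We perturb white noise by a random ripple and let a parameter move the first $m$
moments of the ripple. For now, the $c_k$ are allowed to be infinite.

\begin{thm}\label{lower}
Let $m$ be any positive integer. If $m=1$ or $m\alpha<1/2$, then
$\liminf NR_N(\alpha,L)\ge2\|\kappa\|^2V_m$. When $m\alpha<1/2$, the bound already
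holds over spectra $1+g$ with $\|g\|_\infty=o(N^{-\alpha})$ and $[g]_\alpha=o(1)$.
\end{thm}

\begin{pf}
We use the van Trees inequality \cite{GL} in the following form. Let $p_t$,
$|t|\le t_N$, be a smooth family of densities with Fisher information at most
$I_N$, and let $\Psi'(t)\ge d>0$. Then every estimator satisfies
\begin{equation}\label{vt}
\sup_t\E_t[|\hat\Psi-\Psi(t)|^2]\ge d^2/(I_N+\pi^2t_N^{-2}).
\end{equation}
For $m=1$, take $\theta=t\kappa$ and $t_N=N^{-1/4}$. By Lemma \ref{basic}(a,b), the
information is
$\frac12\tr\{[T(S)^{-1}T(\kappa S)]^2\}=\frac N2\|\kappa\|^2+O(1)$, and the slope
of $\Lambda_N$ is $\|\kappa\|^2+o(1)$. This gives the claim. Now let $m\alpha<1/2$.

{\em Step 1: the prior.} Choose test functions $u_k$ on $H_k$, $k\le m$, such that
$J=\sum_k(-1)^{k-1}J_k(u_k)/k>0$. We may assume that
\begin{equation}\label{uk}
u_k(\bh)=\sum_{i=1}^r v_{ki}\prod_{l=1}^k\hat b_i(h_l),\qquad
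\hat b(h)=\int b(y)e^{2\pi ihy}dy,
\end{equation}
with real $v_{ki}$ and real $b_i\in C_c^\infty(\mathbb R)$. Indeed, on
$\max|h_l|\le1$ a test function is a uniform limit of real combinations of
symmetrized exponentials $e^{2\pi i\bh\cdot\by}$. Polarization puts these in the
form (\ref{uk}) with each $b_i$ a sum of point masses. We then mollify the $b_i$,
and include their reflections to keep $u_k$ real and even.

Fix $\epsilon>0$, and set $q=m+1$ and $\delta=N^{-\alpha}/\ln N$. The sites are
the frequencies $f_j=j/(qN)$ in $[\epsilon,\frac12-\epsilon]$. Let
$\kappa^{(j)}=\kappa(f_j)$ and $b_{ij}(f)=b_i(N(|f|-f_j))$. This function is
supported in $E_j=\{f:||f|-f_j|\le C/N\}$, and the sets $E_j$ have bounded overlap.

Solve the Vandermonde equations
\[
\sum_{n=0}^m v(i,n)(\delta n)^k=v_{ki}\quad(0\le k\le m),\qquad v_{0i}=0 .
\]
Then $v(i,n)=O(\delta^{-m})$. If $\phi(z)=\sum\phi_kz^k$ is bounded and analytic in a
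fixed disk, it follows that
\begin{equation}\label{extract}
\sum_n v(i,n)\phi(\delta n)=\sum_{k=1}^m v_{ki}\phi_k+O(\delta\sup|\phi|)
=O(\sup|\phi|).
\end{equation}
Independently at each site, draw a mark $(i,n)$ with probability
$[r(m+1)]^{-1}+t\kappa^{(j)}v(i,n)$, and put $g^{(j)}=\delta n\,b_{ij}$. For large
$N$ these probabilities are positive when $|t|\le t_N=\delta^m/\ln N$. Also
$Nt_N^2\to\infty$, because $m\alpha<1/2$. The spectrum is $1+g$ with
$g=\sum_jg^{(j)}$. It has $\|g\|_\infty=O(\delta)$ and
$[g]_\alpha=O(\delta N^\alpha)=o(1)$, so $\ln(1+g)\in\Theta(\alpha,L)$.

{\em Step 2: the information.} Let $p_g$ be the density of the record and
$p_t=\E_t[p_g]$ the mixture. Then $\partial_tp_t=\E_t[Q_gp_g]$, where
\[
Q_g=\sum_{j,i,n}\kappa^{(j)}v(i,n)\,p_{g-g^{(j)}+\delta nb_{ij}}\big/p_g .
\]
By Jensen's inequality, the information of $p_t$ is at most $\sup_g\E_g[Q_g^2]$.
A Gaussian integration, together with $\sum_nv(i,n)=0$, gives
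\begin{equation}\label{Q2}
\E_g[Q_g^2]=\sum_{j,i,n}\ \sum_{j',i',n'}\kappa^{(j)}\kappa^{(j')}
v(i,n)v(i',n')\,\Gamma(\delta n,\delta n'),
\end{equation}
where, with $T=T(1+g)$, $\beta=zb_{ij}-g^{(j)}$ and $\beta'=z'b_{i'j'}-g^{(j')}$,
\[
\Gamma(z,z')=\det[I-T^{-1}T(\beta)T^{-1}T(\beta')]^{-1/2}-1 .
\]

The map $(\iota x)(f)=e_f^*x$ is an isometry into $L^2$, and
$T(\beta)=\iota^*\beta\iota$. The determinant therefore equals
$\det[I-\beta Y\beta'Y^*]$, where $Y=1_{E_j}\iota T^{-1}\iota^*1_{E_{j'}}$. Let $Y_0$
and $\Gamma_0$ be the same quantities with all $g^{(j)}=0$. Since
$\|1_{E_j}\iota\|_2^2=N|E_j|\le C$, bounded overlap yields
\[
\sum_{j'}(\|Y\|_2^2+\|Y_0\|_2^2)\le C,\qquad \sum_{j'}\|Y-Y_0\|_2^2\le C\delta^2 .
\]
For $z,z'$ in a small fixed complex disk, expand the logarithm of the determinant
in traces. Each trace contains at least two factors $Y$ or $Y^*$, and hence
\[
|\Gamma-\Gamma_0|\le C(\|Y\|_2+\|Y_0\|_2)
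\big(\|Y-Y_0\|_2+\delta\|Y\|_2+\delta\|Y_0\|_2\big).
\]
Thus $\sum_{j'}\sup|\Gamma-\Gamma_0|=O(\delta)$. By (\ref{extract}) in both
variables, replacing $\Gamma$ by $\Gamma_0$ changes (\ref{Q2}) by $O(N\delta)$.

The operator $\iota\iota^*$ has the Dirichlet kernel, so
$|\Gamma_0|\le C\|Y_0\|_2^2\le C(1+|j-j'|)^{-2}$. Fix $y=(j'-j)/q$ and rescale
frequency by $N$ about $\pm f_j$. The blocks of $Y_0$ joining positive to negative
frequencies tend to zero in $\|\cdot\|_2$. On the positive block the kernel tends
to $\int_0^1e^{-2\pi is(w-w')}ds$, and the negative block is its complex conjugate.
Let $G_i$ be the operator on $L^2[0,1]$ with kernel $\hat b_i(t-s)$. A superscript
$y$ will mean that the kernel is multiplied by $e^{2\pi iy(t-s)}$. The traces of
$(G_iG_{i'}^y)^k$ are real, so the two blocks contribute equally. Uniformly in $j$,
\[
\Gamma_0\to\det[I-zz'G_iG_{i'}^y]^{-1}-1
=\sum_{k\ge1}(zz')^k\tr\Sym^k(G_iG_{i'}^y),
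\]
where $\Sym^k$ is the $k$th symmetric tensor power. The kernel of $\Sym^kG_i$ is
$U_i=\frac1{k!}\sum_\sigma\prod_l\hat b_i(t_l-s_{\sigma l})$, and so
\begin{equation}\label{symtr}
\tr\Sym^k(G_iG_{i'}^y)=\int_{[0,1]^{2k}}\overline{U_i}\,U_{i'}\,
e^{2\pi iy\sum(t_l-s_l)}\,d\bt\,d\bs .
\end{equation}
As a function of $y$, this is the Fourier transform of a continuous function
supported in $[-k,k]$. It is summable over $y\in\mathbb Z/q$ by the bound on
$\Gamma_0$. Since $k<q$, Poisson's formula shows that the sum is
$q\int_{D_k}\overline{U_i}U_{i'}$. On $D_k$ we have
$\sum_iv_{ki}U_i=u_k^\sharp$. Now (\ref{extract}) and dominated convergence give,
uniformly in $g$,
\begin{equation}\label{info}
\frac1N\E_g[Q_g^2]\to q^2I_\epsilon\sum_{k=1}^m\|u_k^\sharp\|_D^2,\qquad
I_\epsilon=\int_\epsilon^{1/2-\epsilon}\kappa^2df .
\end{equation}

{\em Step 3: the slope.} Let $B=T(b_{ij})$, so that $\|B\|_1\le C$. The power series
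of the logarithm shows that, for small complex $z$,
\[
N[\Lambda_N(1+g-g^{(j)}+zb_{ij})-\Lambda_N(1+g-g^{(j)})]
=\tr\{T(\kappa)\ln(I+zB)\}+O(\delta).
\]
The operator $(\kappa-\kappa^{(j)})\iota\iota^*1_{E_j}$ has a bounded kernel, so its
Hilbert--Schmidt norm is $O(N^{-1/2})$. With the rescaling of Step 2, this gives
\[
\tr\{T(\kappa)B^k\}=\kappa^{(j)}\tr B^k+o(1)=2\kappa^{(j)}\tr G_i^k+o(1).
\]
Moreover $\sum_iv_{ki}\tr G_i^k=J_k(u_k)$. For $\Psi(t)=\E_t[\Lambda_N(1+g)]$, we
conclude from (\ref{extract}) that $\Psi'(t)\to2qI_\epsilon J$ uniformly.

Changing one mark changes $\Lambda_N$ by $O(\delta/N)$. By the Efron--Stein
inequality, the prior variance of $\Lambda_N$ is $O(\delta^2/N)$. An estimate of
$\Lambda_N$ is thus an estimate of $\Psi(t)$ with the same root mean square error, up
to $o(N^{-1/2})$. Combining (\ref{vt}) with (\ref{info}) yields
\[
\liminf NR_N\ge4I_\epsilon J^2\Big/\sum_k\|u_k^\sharp\|_D^2 .
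\]
The supremum of $J^2/\sum\|u_k^\sharp\|_D^2$ is $V_m$, by the equality case of
Cauchy--Schwarz. Finally $4I_\epsilon\to2\|\kappa\|^2$ as $\epsilon\to0$.
\end{pf}

\section{STATISTICS OF POLYNOMIAL MULTI-TAPER ESTIMATES}\label{POLY}

In this section and the next, $S=1+g$ is nearly white. Fix $L'>0$,
$\eta=\alpha^2/100$ and an integer $M>1/\eta$. Let $\cG_N$ be the set of even $g$
with $\|g\|_\infty\le N^{-\eta}$ and $[g]_\alpha\le L'$.

A {\em lag function} of order $k$ is a real, even, compactly supported function on
$H_k$ of the form
\[
a(\bh)=\int\check a(\by)e^{-2\pi i\bh\cdot\by}d\by,\qquad
\|a\|_W=\int|\check a|\,d\by<\infty ,
\]
where $y_1=0$ and $d\by=dy_2\cdots dy_k$. For continuous $g^1,\ldots,g^k$,
\begin{equation}\label{form}
\sum_{\bh\in H_k\cap\mathbb Z^k}a(\bh/N)\prod_ig^i_{h_i}
=\iint\check a(\by)\prod_ig^i(f+y_i/N)\,d\by\,df ,
\end{equation}
which is bounded by $\|a\|_W\prod\|g^i\|_\infty$. Let $P_a(g)$ be the value of
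(\ref{form}) at $(\kappa g,g,\ldots,g)$. We extend $P_a$ additively to formal sums of
lag functions of orders up to $M$.

Let $a_k$ be the symmetrization of
$(1-\operatorname{range}\{0,h_1,h_1+h_2,\ldots\})_+$, the function in Kac's trace
formula \cite{Kac}. Then $J_k(u)=\int u\,a_k\,d\bh$, and counting index cycles gives
$P_{a_k}(g)=N^{-1}\tr\{T(\kappa g)T(g)^{k-1}\}$. (The proof of Lemma \ref{edge} shows
that $\|a_k\|_W<\infty$.) By Lemma \ref{basic}(a), uniformly on $\cG_N$,
\begin{equation}\label{taylor}
\Lambda_N(1+g)=P_{a^*}(g)+O(1/N),\qquad a^*=\sum_{k=1}^M\frac{(-1)^{k-1}}k\,a_k .
\end{equation}
We measure the difficulty of estimating $P_a$ by the seminorm
\[
\cost(a)=\inf\ \limsup_{N\to\infty}\ \sup_{g\in\cG_N}
\big(N\,\E[|Z_N-P_a(g)|^2]\big)^{1/2}.
\]
The infimum is over sequences of polynomials $Z_N$ in the data of degree at most $2M$.

Colons denote Wick ordering relative to unit white noise \cite{Janson}. The mean of
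a Wick product of linear statistics is a sum over pairings, each pair being
contracted with $T(g)$. The covariance of two such products is the sum over the
pairings which link them. There the linking pairs are contracted with $T(1+g)$ and
the internal pairs with $T(g)$.

Our first estimate applies to any lag function which avoids the longest lags.

\begin{lem}\label{crude}
Let $1/N\le\tau\le1/2$ and $\lambda=\ln(2/\tau)$. Let $a$ be a lag function of order
$k$ supported in $\max|h_i|\le1-\tau$. There is a polynomial $Z$ of degree at most
$2k$ such that, for all continuous even $g$ with $\|g\|_\infty\le1/2$,
\[
|\E[Z]-P_a(g)|\le\frac{C\lambda^k\|a\|_W}{N\tau},\qquad
{\bf Var}[Z]\le\frac{C\lambda^{2k}\|a\|_W^2}{N\tau}.
\]
Here $C$ depends only on $k$ and $\kappa$.
\end{lem}

\begin{pf}
Take an even cutoff $\chi$, equal to one on $[-1+\tau,1-\tau]$ and zero outside
$(-1,1)$, whose $j$th derivative is $O(\tau^{-j})$. The window
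$w(f)=\sum\chi(h/N)e^{2\pi ihf}$ satisfies $|w|\le C\mu$, where
\[
\mu(f)=N(1+N|f|)^{-1}(1+\tau N|f|)^{-3},
\]
\[
\int\mu\le C\lambda,\qquad\int|f|\mu\le\frac C{N\tau},\qquad
\int\sqrt\mu\le\frac C{\sqrt{N\tau}} .
\]
Convolving each argument of (\ref{form}) with $w$ changes nothing, and
$w*(\kappa g)=\kappa\,(w*g)+O(1/(N\tau))$. Up to the stated bias, we therefore have
\[
P_a(g)=\iint\check a(\by)\kappa(f)\,z_1\cdots z_k\,d\by\,df,\qquad z_i=\int w_i\,g,
\]
where $w_i(\xi)=\frac12\sum_\pm w(\pm\xi-f-y_i/N)$.

We now estimate $z_1\cdots z_k$ without bias. Let $\mu^\circ$ be the convolution of
$\mu$ with the normalized cube of $F_{\lceil N/3\rceil}$. This cube has degree less
than $N$ and is at most $CN(1+N|f|)^{-6}$. The ratio $\mu(f-f')/\mu(f)$ lies between
$(1+N|f'|)^{-4}$ and $(1+N|f'|)^{4}$, so $\mu/C\le\mu^\circ\le C\mu$. For a
sufficiently large $C$,
\[
w_0(\xi)=C\sum_{i,\pm}\mu^\circ(\pm\xi-f-y_i/N)>\sum_{i=1}^k|w_i(\xi)| .
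\]
For $I\subset\{1,\ldots,k\}$, the function $w_I=w_0+\sum_{i\in I}w_i$ is then a
positive, even trigonometric polynomial of degree less than $N$. By the
Fej\'er--Riesz theorem, $w_I(\xi)=|\sum_{n=1}^N\nu_ne^{2\pi in\xi}|^2$ for a real
minimum-phase taper $\nu$. Put $Y_I=\sum\nu_nx_n$ and $z_0=\int w_0g$. Then
$\E[:\!Y_I^{2k}\!:]=(2k-1)!!\,(z_0+\sum_{i\in I}z_i)^k$. Hence
\[
Z(f,\by)=\frac1{k!\,(2k-1)!!}\sum_I(-1)^{k-|I|}:\!Y_I^{2k}\!:
\]
has mean exactly $z_1\cdots z_k$. We take
$Z=\iint\check a(\by)\kappa(f)Z(f,\by)\,d\by\,df$.

Fix $\by$, and let primes refer to a second frequency $f'$. All contractions are
$O(\lambda)$, and linking pairs occur in even numbers. Therefore
\[
|{\bf Cov}[Z(f,\by),Z(f',\by)]|\le C\lambda^{2k-2}
\max_{I,I'}\Big(\int\sqrt{w_Iw'_{I'}}\Big)^2 .
\]
The inner integral is bounded by a fixed number of translates of
$C(\sqrt\mu*\sqrt\mu)(f\pm f')$. By Young's inequality, its square integrates in
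$f'$ to at most $C(\int\sqrt\mu)^2\int\mu\le C\lambda/(N\tau)$. Minkowski's
inequality in $\by$ completes the proof.
\end{pf}

The function $a_k$ does reach the longest lags, but they cost little. Fix a smooth,
even, symmetric probability density $\omega$ on $H_k$, supported in
$\max|h_i|\le1$. For $\tau=2^{-j}\le1/16$, put $\rho=1-6\tau$ and
\[
\cR_\tau a(\bh)=\int a\Big(\frac{\bh-\tau\bz}\rho\Big)\omega(\bz)\,d\bz .
\]
Then $\cR_\tau a_k$ is supported in $\max|h_i|\le1-5\tau$.

\begin{lem}\label{edge}
$\cost(a_k-\cR_\tau a_k)\le C\tau^{1/5}$. In particular, $\cost(a_k)<\infty$.
\end{lem}

\begin{pf}
The case $k=1$ is trivial. Let $d_i=y_i-y_{i-1}$, with indices taken cyclically.
Before symmetrization, $\check a_k=\prod_i\sin(\pi d_i)/(\pi d_i)$. This function and
its gradient are bounded by $C\beta$, where $\beta=\prod(1+|d_i|)^{-1}$. On the region
where $|d_l|$ is the largest of the $|d_i|$,
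\[
\beta(\by)(1+|\by|)^{3/4}\le C\prod_{i\ne l}(1+|d_i|)^{-1-1/(4k)},
\]
which is integrable. The transform of $\cR_\tau a_k$ is
$\rho^{k-1}\check a_k(\rho\by)\check\omega(\tau\by)$. It differs from $\check a_k$ by at
most $C\beta\min\{1,\tau(1+|\by|)\}$. Symmetrization does not increase
$\|\cdot\|_W$, and so $\|\cR_\tau a_k-a_k\|_W\le C\tau^{3/4}$.

Apply Lemma \ref{crude} to $\cR_{s/2}a_k-\cR_sa_k$ for each dyadic
$s\in[1/N,\tau]$, and add the estimates. The standard deviations sum to at most
$CN^{-1/2}\sum_s s^{1/4}\ln^k(2/s)\le C\tau^{1/5}N^{-1/2}$. The biases and the
omitted remainder total $O(N^{-3/4}\ln^kN)$.
\end{pf}

For the main term we need the exact variance. Call a real
$A\in C_c^\infty((0,1)^{2k})$ {\em admissible} if $A(\bt,\bs)$ is symmetric in $\bt$,
symmetric in $\bs$, and unchanged when $\bt$ and $\bs$ are exchanged. Its lag function
is
\[
\Pi A(\bh)=\int A(\bs+\bh,\bs)\,d\bs .
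\]

\begin{thm}\label{taper}
If $A_k$ is admissible of order $k$ for each $k\le M$, then
\[
\cost\Big(\sum_k\Pi A_k\Big)^2\le2\|\kappa\|^2\sum_k\|A_k\|_D^2 .
\]
\end{thm}

\begin{pf}
For a complex taper $\nu\in C_c^\infty(0,1)$, let
$A_\nu=\operatorname{Re}\prod_i\nu(t_i)\bar\nu(s_i)$. Every admissible kernel is a
$C^\infty$ limit of finite real combinations of the $A_\nu$, with supports in a common
compact set. To see this, approximate it by sums of products of functions of one
variable, symmetrize, and polarize. By Lemma \ref{crude}, it suffices to treat such
combinations. We use the corresponding combinations of the smoothed statistics
\[
Z_\nu=\frac1{k!}\int\kappa(f):\!|\zeta_\nu(f)|^{2k}\!:df,\qquad
\zeta_\nu(f)=\frac1{\sqrt N}\sum_n\nu(n/N)\,x_ne^{-2\pi inf}.
\]

Put $\varepsilon(f)=(1+N|f|)^{-2}$. The spectral window
$V(\xi)=N^{-1/2}\sum\nu(n/N)e^{2\pi in\xi}$ is $O(\sqrt N\varepsilon(\xi))$. Hence the
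contraction of $\zeta_\nu(f)$ and $\overline{\zeta_{\nu'}(f')}$ with $T(\phi)$ is
$O(\|\phi\|_\infty\varepsilon(f-f'))$. Without the conjugate, it is
$O(\|\phi\|_\infty\varepsilon(f+f'))$. It follows that
\[
\E[Z_\nu]=\int\kappa\,\tilde g^{\,k}df+O(1/N),\qquad
\tilde g(f)=\int|V(\xi-f)|^2g(\xi)\,d\xi .
\]
Let $r(h)=\int\nu(s+h)\bar\nu(s)ds$, so that
$\Pi A_\nu=\operatorname{Re}\prod r(h_i)$. The Riemann sums for $r$ have error
$O(N^{-2})$, and thus $\tilde g=\sum r(h/N)g_he^{-2\pi ihf}+O(1/N)$. Also
$\widetilde{\kappa g}=\kappa\tilde g+O(1/N)$. We conclude that
$\E[Z_\nu]=P_{\Pi A_\nu}(g)+O(1/N)$.

By the same bounds, the covariance of two of the integrands differs from its white
noise value by $O(\|g\|_\infty[\varepsilon(f-f')+\varepsilon(f+f')])$. This integrates
to $o(1/N)$. Under white noise, different orders are uncorrelated. For equal orders,
the covariance of the two Wick products is
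\[
k!^2\Big(|\E[\zeta_\nu(f)\overline{\zeta_{\nu'}(f')}]|^{2k}
+|\E[\zeta_\nu(f)\zeta_{\nu'}(f')]|^{2k}\Big)
+O\big(\varepsilon(f-f')\varepsilon(f+f')\big).
\]
Substitute $y=N(f\mp f')$ and recall that $\kappa$ is even. Dominated convergence shows
that $N{\bf Cov}[Z_\nu,Z_{\nu'}]$ tends to
\[
\|\kappa\|^2\int_{\mathbb R}\Big(\Big|\int\nu\bar\nu'e^{-2\pi ity}dt\Big|^{2k}
+\Big|\int\nu\nu'e^{-2\pi ity}dt\Big|^{2k}\Big)dy
=2\|\kappa\|^2\int_{D_k}A_\nu A_{\nu'},
\]
where the equality is Plancherel's theorem.
\end{pf}

\section{OPTIMAL CHOICE OF TAPERS}\label{OPT}

We now show that the tapers can be chosen to match the lower bound, and that the
orders beyond $m$ cost nothing.

\begin{thm}\label{white}
Every $c_k$ is finite. With $m=\max(1,\lfloor1/(2\alpha)\rfloor)$, we have
$\cost(a^*)^2\le2\|\kappa\|^2V_m$.
\end{thm}

\begin{pf}
By (\ref{taylor}) and Lemma \ref{edge}, the minimax error over $\cG_N$ is $O(1/N)$ for
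every $\alpha$. Given $k$, take $\alpha<1/(2k)$. The spectra of Theorem \ref{lower} lie
in $\cG_N$, so $V_k<\infty$. We now return to the given $\alpha$.

{\em Step 1: duality.} Fix $k\le M$ and $\tau$, and let $\cal A$ be the space of
admissible kernels supported in $(\tau,1-\tau)^{2k}$. We claim that $\cR_\tau a_k$ lies
in the $\|\cdot\|_W$ closure of the convex set
\[
\{\Pi A:\ A\in{\cal A},\ \|A\|_D\le\rho^{-1/2}k\sqrt{c_k}\,\}.
\]
If not, the Hahn--Banach theorem gives a bounded linear functional $\ell$, on the real
functions of finite $W$ norm, such that
\begin{equation}\label{sep}
\ell(\cR_\tau a_k)>\rho^{-1/2}k\sqrt{c_k}\;\gamma,\qquad
\gamma=\sup\{\ell(\Pi A):A\in{\cal A},\ \|A\|_D\le1\}.
\end{equation}
By averaging, we may take $\ell$ invariant under permutations and under
$\bh\mapsto-\bh$. Let $\omega_\tau=\tau^{1-k}\omega(\cdot/\tau)$. Then
$u(\bh)=\rho^{k-1}\ell(\omega_\tau(\cdot-\rho\bh))$ is a test function, and
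$\ell(\cR_\tau a)=\int u\,a\,d\bh$ for every lag function $a$.

Given any admissible $B$, let $B'$ be the average of
\[
\rho^{-k}\int B\Big(\frac{\bt-\tau\bz-3\tau{\bf1}}\rho,
\frac{\bs-3\tau{\bf1}}\rho\Big)\omega(\bz)\,d\bz
\]
and the same function with $\bt$ and $\bs$ exchanged. Then $B'\in\cal A$ and
$\Pi B'=\cR_\tau\Pi B$. Since $D_k$ has dimension $2k-1$, Minkowski's inequality gives
$\|B'\|_D\le\rho^{-1/2}\|B\|_D$. Thus
\[
\int_{D_k}u^\sharp B=\int u\,\Pi B\,d\bh=\ell(\Pi B')\le\gamma\rho^{-1/2}\|B\|_D .
\]
Admissible kernels are dense among the functions in $L^2(D_k)$ with the same
symmetries, and $u^\sharp$ is such a function. Hence
$\|u^\sharp\|_D\le\gamma\rho^{-1/2}$. By (\ref{ck}),
$\ell(\cR_\tau a_k)=J_k(u)\le k\sqrt{c_k}\,\gamma\rho^{-1/2}$. This contradicts
(\ref{sep}) and proves the claim.

Given $\epsilon>0$, choose $\tau$ small and apply Lemmas \ref{crude} and \ref{edge}. We
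obtain admissible $A_k$, $k\le M$, with
\begin{equation}\label{Ak}
\cost(a_k-\Pi A_k)\le\epsilon,\qquad\|A_k\|_D\le(1+\epsilon)k\sqrt{c_k}.
\end{equation}

{\em Step 2: high orders.} Let $k>m$, so that $k\ge2$ and $k\alpha>1/2$. Take a smooth,
even $\chi$ with values in $[0,1]$, zero on $[-1,1]$ and one outside $[-2,2]$. Put
\[
A'=A_k\prod_{i,j}\chi(R(t_i-s_j)).
\]
Because $k\ge2$, the sets $\{t_i=s_j\}$ are null in $D_k$. So $\|A_k-A'\|_D\to0$ as
$R\to\infty$, and $\cost(\Pi A_k-\Pi A')\to0$ by Theorem \ref{taper}.

The function $\Pi A'$ vanishes whenever some $|h_i|\le1/R$. In (\ref{form}) we may
therefore subtract from each argument any trigonometric polynomial of degree at most
$N/R$. Jackson's theorem gives $P_{\Pi A'}(g)=O(N^{-k\alpha})=o(N^{-1/2})$ for fixed
$R$. The zero estimate now shows that $\cost(\Pi A')=0$. Hence $\cost(\Pi A_k)=0$.

Finally, apply Theorem \ref{taper} to $\sum_{k\le m}(-1)^{k-1}\Pi A_k/k$, use
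(\ref{Ak}), and let $\epsilon\to0$.
\end{pf}

\section{PREWHITENED ESTIMATE}\label{PRE}

A short initial segment is enough to make a general spectrum nearly white. Set
$n_0=\lfloor N^{\alpha/4}\rfloor$, $p=\lfloor n_0^{1/10}\rfloor$ and
$\ell=\lfloor N^{1/3}\rfloor$. The estimate has three steps.

1) From $x_1,\ldots,x_{n_0}$, compute the unbiased sample autocovariances $\hat S_h$
for $|h|<p$, and their Fej\'er sum $\hat S$. If $\hat S$ is not positive, return zero.
Otherwise set $\phi=F_p*(1/\hat S)$.

2) Skip $\ell$ observations. Pass the rest through a real filter of length $p$ with
squared gain $\phi$. This gives $N'=N-n_0-\ell-p+1$ values.

3) Apply the estimate of Theorem \ref{white} to these values and subtract
$\int\kappa\ln\phi$. Clip the result to $[-L\|\kappa\|_\infty,L\|\kappa\|_\infty]$.

\begin{thm}\label{upper}
For $0<\alpha\le1$ and $m=\max(1,\lfloor1/(2\alpha)\rfloor)$, we have
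$\limsup NR_N(\alpha,L)\le2\|\kappa\|^2V_m$.
\end{thm}

\begin{pf}
We use the fact that, for Gaussian polynomials of bounded degree, each $L^r$ norm is at
most a constant times the $L^2$ norm \cite[Ch.~5]{Janson}. Each $\hat S_h$ has variance
$O(1/n_0)$. By Markov's inequality with a high moment, the event
$\Omega=\{\max_h|\hat S_h-S_h|\le n_0^{-1/3}\}$ fails with probability $O(N^{-2})$.
Because of the clipping, its complement contributes $o(1/N)$ to the error.

On $\Omega$, the difference $\hat S-F_p*S$ is $O(p^2n_0^{-1/3})=O(1/p)$ in $C^1$. Thus
$\hat S$ and $\phi$ are bounded above and away from zero, and are bounded in
$C^\alpha$. The function $g=\phi S-1$ satisfies $\|g\|_\infty\le Cp^{-\alpha/2}$. It
therefore belongs to $\cG_{N'}$ for a suitable $L'$ and all large $N$. Bernstein's
inequality gives $|\ln\phi|_*\le Cp^2$. By Lemma \ref{basic}(b,c),
\[
\Lambda_N(S)=\Lambda_{N'}(1+g)-\int\kappa\ln\phi\,df+O(N^{-2/3}).
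\]

Let $\Delta$ be the error before clipping, multiplied by $1_\Omega$. Clipping can only
reduce the error. Let $\E^\circ$ denote expectation when the first segment and the last
segment are made independent. Given $\epsilon>0$, Theorem \ref{white} and
(\ref{taylor}) let us choose the polynomial in step 3) so that
\[
N\E^\circ[\Delta^2]\le2\|\kappa\|^2V_m+\epsilon,\qquad
\E^\circ[\Delta^4]=O(N^{-2}).
\]
Both bounds follow by conditioning on the first segment.

The true cross-covariance of the two segments has rank at most $n_0$. It is unchanged
when a trigonometric polynomial of degree $\ell$ is subtracted from $S$, so its norm is
$O(\ell^{-\alpha})$. The canonical correlations thus satisfy
$\sum\rho_i^2\le Cn_0\ell^{-2\alpha}\to0$. The $\chi^2$ divergence of the joint law from
the product law is $\prod(1-\rho_i^2)^{-1}-1=o(1)$. By Cauchy--Schwarz,
$\E[\Delta^2]=\E^\circ[\Delta^2]+o(1/N)$.
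\end{pf}

This completes the proof of Theorem \ref{main}.

\section{COMPARISON WITH THE LOG-PERIODOGRAM}\label{COMP}

Suppose for a moment that the covariance matrix is circulant, so that the periodogram
ordinates are independent. For $\kappa\equiv1$, the averaged log-periodogram minus a
known constant is then unbiased for every positive spectrum. Its variance is asymptotic
to $(2/N)\,\pi^2/6$. A unit exponential variable $X$ has the Laguerre expansion
$\ln X=\E[\ln X]-\sum_{k\ge1}L_k(X)/k$, so order $k$ contributes $1/k^2$ to $\pi^2/6$.
For an actual stationary record, every order after the first costs more.

\begin{thm}\label{const}
For $k\ge2$, we have $c_k>1/k^2$. With $q_n=(n+1)(n+2)$,
\begin{equation}\label{c2}
c_2=\sum_{n=0}^\infty\frac{2n+3}{q_n\,[q_n+2(-1)^n]}=0.6895\ldots,
\end{equation}
and $1+c_2>\pi^2/6$. For every fixed $d$, $c_k/k^d\to\infty$ as $k\to\infty$.
\end{thm}

\begin{pf}
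The function $u\equiv1$ has $J_k(u)=1$ and
$\|u^\sharp\|_D^2=\int(\sin\pi y/\pi y)^{2k}dy<1$. This proves the first claim.

For $k=2$, write $u$ as an even function of $h=t_1-s_1$, and put $h'=t_1-s_2$. The
measure on $D_2$ gives $(h,h')$ the density $(1-|h|-|h'|)_+$. Hence
\[
\|u^\sharp\|_D^2=\tfrac16\E[(u(h)+u(h'))^2],\qquad
J_2(u)=\tfrac23\E[u(h)/(1-h)],
\]
where now $(h,h')$ has probability density $6(1-h-h')_+$ on $[0,1]^2$. The marginal
density is $3(1-h)^2$. Its orthonormal polynomials are the Jacobi polynomials
$\pi_n=\sqrt{(2n+3)/3}\,P_n^{(2,0)}(2h-1)$. Conditional expectation is self-adjoint,
and $\E[h'^n\mid h]=2(1-h)^n/q_n$. So $\pi_n$ is an eigenfunction with eigenvalue
$2(-1)^n/q_n$. Rodrigues' formula gives $\int_0^1(1-h)P_n^{(2,0)}(2h-1)dh=1/q_n$. For
$u=\sum u_n\pi_n$, we find
\[
\|u^\sharp\|_D^2=\frac13\sum\Big(1+\frac{2(-1)^n}{q_n}\Big)u_n^2,\qquad
J_2(u)=\frac2{\sqrt3}\sum\frac{\sqrt{2n+3}}{q_n}\,u_n .
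\]
Maximizing yields (\ref{c2}). The first four terms add up to $0.65>\pi^2/6-1$. The
last claim is proved in the appendix.
\end{pf}

\begin{cor}\label{cont}
The minimax error for $\Lambda_N$ over all continuous even $\theta$ with
$\|\theta\|_\infty\le L$, multiplied by $N$, tends to infinity for every $L>0$.
\end{cor}

Indeed, this class contains every $\Theta(\alpha,L)$, and $V_m\to\infty$. Table 1
collects the inflation factors.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Class of log-spectra & $\lim NR_N/(2\|\kappa\|^2)$\\
\hline
$1/4<\alpha\le1$ & $1$\\
$1/6<\alpha<1/4$ & $1.6895\ldots$\\
$1/(2m+2)<\alpha<1/(2m)$ & $c_1+\cdots+c_m$\\
continuous and uniformly bounded & $\infty$\\
\hline
\end{tabular}

\medskip
Table 1: Smallest attainable inflation. For comparison, $\pi^2/6=1.6449\ldots$
\end{center}

We next relate $\Lambda_N$ to the smoothed log-spectrum of the infinite series.

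\begin{cor}\label{infinite}
For $1/4<\alpha\le1$, the minimax error for $\int\kappa\theta$ over $\Theta(\alpha,L)$
is asymptotic to $2\|\kappa\|^2/N$. For $\alpha<1/4$ and $\int\kappa\ne0$, it has exact
order $N^{-4\alpha}$.
\end{cor}

\begin{pf}
The first claim and the upper bound in the second follow from Theorem \ref{main} and
Lemma \ref{basic}(d), applied with exponent $\min(\alpha,1/3)$. For small fixed
$\epsilon$, the spectra $1$ and $1+\epsilon N^{-\alpha}\cos2\pi Nf$ are both in the
class and give the same covariance matrix. Their values of $\int\kappa\theta$ differ by
$\frac14\epsilon^2N^{-2\alpha}(\int\kappa+o(1))$.
\end{pf}

Below $1/4$, the slower rate is thus caused by lags which the record does not contain.
The quantity $\Lambda_N$, which the law of the record determines, keeps the $1/N$ rate.

\section{REMARKS}\label{REM}

1) For sufficiently smooth spectra, estimates of spectral functionals at the
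Cram\'er--Rao value are due to Hasminskii and Ibragimov \cite{HI}; see also Ginovyan
\cite{Gin}. Golubev, Nussbaum and Zhou \cite{GNZ} show that, for smoothness above
$1/2$, the record is asymptotically equivalent to observing $\theta$ in white noise. The
first row of Table 1 belongs to this line of work. Our contribution is the remaining
rows, for which we know of no earlier result. Cai, Liang and Zhou \cite{CLZ} estimate
the log-determinant of an unstructured covariance matrix from many independent samples.

2) The exponent $1/4$ is familiar from integral functionals of a probability density
\cite{BR,BM,Laurent}. There the $1/N$ rate is lost below $1/4$. Ritov and Bickel
\cite{RB} showed that a finite information bound need not be attainable. In Theorem
\ref{main} the rate survives at every positive exponent, while the constant changes
infinitely often.

3) Several of our tools are borrowed. Expansion about a pilot estimate with unbiased
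higher order corrections is used in \cite{Laurent,Robins}. Kong and Valiant \cite{KV}
estimate traces of powers of a covariance matrix without bias, using independent
samples. Moment matching priors appear in \cite{LNS}. The sums $V_m$ are analogues of
Bhattacharyya's higher order bounds for unbiased estimates \cite{Bhat}. Here they bound
all estimates, and the smoothness selects the order which is attained.

4) The results assume Gaussian data, a fixed kernel and a bounded spectral range. They
do not cover the shrinking and variable bandwidths of \cite{RS}. At $\alpha=1/(2m)$,
$m\ge2$, we only bracket the constant. The estimate uses $\alpha$ and $L$, and its
tapers come from a separation argument. We make no claim about its performance at
moderate $N$.

\section{SUMMARY}\label{SUM}

For a stationary Gaussian record with log-spectrum in a H\"older ball of exponent
$\alpha\in(0,1]$, fixed smooth averages of the finite-record log-spectrum can be
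estimated with mean square error of order $1/N$. These averages include the
log-determinant per sample. Away from the exponents $1/4,1/6,\ldots$, the minimax
constant is given by (\ref{ck}) and (\ref{limit}). Variance inflation can be removed
when $\alpha>1/4$. When $\alpha<1/4$, every estimator has a worst-case asymptotic
inflation of at least $1.6895\ldots$, and the best factor increases without bound as
$\alpha\to0$.

\section*{APPENDIX: GROWTH OF THE CONSTANTS}

Fix $d\ge1$. For $\bz\in\mathbb R^d$, let $\varphi_{\bz}(h)=1+\sum_{l=1}^dz_lh^{2l}$. The
operator on $L^2[0,1]$ with kernel $\varphi_{\bz}(t-s)$ is symmetric, and its range
consists of polynomials of degree at most $2d$. At $\bz=0$ it is the projection onto the
constants. For $\bz$ in a small ball $\cal B$, it has a simple top eigenvalue
$\lambda_{\bz}$ with a real unit eigenvector $v_{\bz}$, both smooth in $\bz$. Divide the
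operator by $\lambda_{\bz}$ and call the result $G_{\bz}$. We may assume that its other
eigenvalues have modulus at most $1/4$.

Let $u(\bh)$ be the average over $\bz\in\cal B$ of
$\prod_{i=1}^k[\varphi_{\bz}(h_i)/\lambda_{\bz}]$. Then $J_k(u)$ is the average of
$\tr G_{\bz}^k$, which tends to one as $k\to\infty$. The identity (\ref{symtr}) holds for
these operators too. By Fourier inversion, for $k\ge2$,
\[
\|u^\sharp\|_D^2=\frac1{|{\cal B}|^2}\int_{\cal B}\int_{\cal B}\int_{\mathbb R}
\tr\Sym^k(X)\,dy\,d\bz\,d\bz',\qquad X=G_{\bz}G_{\bz'}^y ;
\tag{A1}
\]
the bounds below show that the integral converges absolutely.

At the origin, the derivative of $e^{2\pi iyt}v_{\bz}(t)$ in $y$ is $2\pi it$. Its
derivative in $z_l$ is $\int_0^1(t-s)^{2l}ds$ plus a constant. These polynomials have
distinct positive degrees, so they are independent modulo constants. The map from
$(\bz,y)$ to the line through $e^{2\pi iyt}v_{\bz}$ is therefore an embedding near the
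origin. For $y$ away from zero, $|\int_0^1e^{2\pi iyt}dt|$ is bounded away from one.
After shrinking $\cal B$, there is thus a $c>0$ such that
\[
1-|\langle v_{\bz},e^{2\pi iyt}v_{\bz'}\rangle|\ge c\min\{1,|\bz-\bz'|^2+y^2\}.
\]
We have $G_{\bz}^2\le\frac1{16}I+\frac{15}{16}v_{\bz}v_{\bz}^*$. For Hermitian operators,
$\|GG'\|\le\frac12\|G^2+G'^2\|$ \cite{Bhatia}. Hence
\[
\|X\|\le1-\tfrac{15}{32}\,c\min\{1,|\bz-\bz'|^2+y^2\}.
\]
The operator $X$ has rank at most $2d+1$, and its second singular value is at most
$1/4$. Integration by parts gives $\|X\|_1\le C/|y|$. The modulus of $\tr\Sym^k(X)$ is at
most the complete symmetric polynomial of degree $k$ in the singular values, and so
\[
|\tr\Sym^k(X)|\le\min\big\{4^d\max(\|X\|,\tfrac12)^k,\ (C/|y|)^k\big\}.
\]
Here $c$ and $C$ depend only on $d$. Substituting into (A1) gives
$\|u^\sharp\|_D^2\le C_dk^{-(d+1)/2}$. By (\ref{ck}), $c_k\ge k^{(d-3)/2}/(2C_d)$ for
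large $k$. Since $d$ is arbitrary, Theorem \ref{const} follows.

\end{document}
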